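\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide,enumitem}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\def\rmi{\mathrm i}
\def\rme{\mathrm e}
\def\R{\mathbb R}
\def\N{\mathbb N}
\def\Z{\mathbb Z}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\cM{\mathcal M}
\def\cF{\mathcal F}
\def\cL{\mathcal L}
\def\var{\mathrm{Var}}
\def\cov{\mathrm{Cov}}
\def\1{\mathbf 1}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{Def}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{Rem}{Remark}

\begin{document}

\title{Estimable spectral parameters of long range dependent
discrete time trawl processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The broadband Whittle estimator of Doukhan, Roueff and Rynkiewicz is consistent
for a discrete time trawl process whatever its seed, provided that the spectral
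density belongs to a known compact model. We ask which parameters of the
spectral density $f$ can be estimated, by any method, when the seed is unknown,
and we give necessary and sufficient conditions. In a model containing all
positive trigonometric polynomials, a parameter can be estimated if and only if
plugging in one fixed smoothed periodogram is consistent. For instance,
$\int\Phi(f)$ can be estimated if and only if $|\Phi(x)|\le C(x-\ln x)$, and the
long memory parameter cannot be estimated. In a locally bounded model, a
parameter can be estimated if and only if it is $L^1$ continuous along sequences
whose memory does not exceed that of their limit. Thus, for the ARFIMA$(0,d,0)$
spectrum, one can decide whether $d\le d_0$ but not whether $d<d_0$. Under
ergodicity alone, an upper bound on $f$ can replace compactness for estimating
$d$. On the other hand the prediction error, which can be estimated for trawl
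processes, cannot be estimated for ergodic ones.
\end{abstract}

\medskip
\noindent{\it Keywords:} trawl processes; long memory; existence of consistent
estimators; smoothed periodogram

\noindent{\it MSC:} 62M15; 62M10; 62G20; 60G10

\section{Introduction}

Following \cite{DJLS}, we call $X=(X_k)_{k\in\Z}$ a \emph{discrete time trawl
process} if
\begin{equation}\label{eq:trawl}
X_k=\sum_{j\ge0}\gamma_{k-j}(a_j)\;,\qquad k\in\Z\;,
\end{equation}
where
\begin{enumerate}[label=(A-\arabic*),series=hyp]
\item\label{A1} The $\gamma_k$ are independent copies of a process $\gamma$, the
\emph{seed}. The \emph{trawl sequence} $(a_j)$ tends to zero, and
$\sum_j\big(|\E\gamma(a_j)|+\var\,\gamma(a_j)\big)<\infty$.
\end{enumerate}
If $\cov(\gamma(u),\gamma(v))\sim u\wedge v$ near zero and $a_j\sim cj^{-\alpha}$
with \emph{trawl exponent} $\alpha\in(1,2)$, then $X$ is long range dependent
with memory parameter $d=1-\alpha/2$. For several families of seeds, Doukhan,
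Roueff and Rynkiewicz \cite{DRR} show that the spectral density reads
\begin{equation}\label{eq:additive}
f=c\,(f_d+h)\;,\qquad
f_d(\lambda)=\frac1{2\pi}\,\big|1-\rme^{-\rmi\lambda}\big|^{-2d}\;,
\end{equation}
with $h$ in the space $\mathcal C$ of continuous periodic functions. Their
Theorem~2 gives a strongly consistent Whittle estimator of $d$ when $(d,h)$ lies
in a known compact set $K\subset[0,1/2]\times\mathcal C$ on which $f_d+h>0$. We
write $\cF_K$ for the set of spectral densities~(\ref{eq:additive}) with $c>0$,
$(d,h)\in K$ and $d<1/2$. In the tradition of Hannan \cite{Han}, the only
assumption on the process is the following one, which is implied by~\ref{A1}
\cite[Lemma~1]{DRR}.
\begin{enumerate}[resume*=hyp]
\item\label{A2} $X$ is stationary and ergodic, with finite variance.
\end{enumerate}
So nothing needs to be known about the seed. This matters, because seeds giving
the same spectrum can obey very different limit theorems \cite{DJLS}. It also
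raises a question, of which the need for the compact set $K$ is a special case:
\begin{quote}
\emph{Which parameters of the spectral density of a trawl process can be
estimated consistently, by any method, when the seed is unknown?}
\end{quote}

Let us make this precise. Integrals are over $[-\pi,\pi]$, and functions equal
almost everywhere are identified. Let $\cM$ be the set of even functions $f$ such
that, for some $d\in[0,1/2)$, the ratio $f/f_d$ is bounded and bounded away from
zero. This $d$ is unique and is denoted by $d(f)$. The set $\cM$ contains every
$\cF_K$. A \emph{model} is a subset $\cF\subset\cM$, and a \emph{parameter} is a
map $T$ from $\cF$ to a metric space $(E,\rho)$. We say that $T$ is
\emph{estimable} if there are measurable maps $T_n:\R^n\to E$ such that
\[
T_n(X):=T_n(X_1,\dots,X_n)\longrightarrow T(f)\quad\text{in probability}
\]
for every trawl process $X$ with spectral density $f\in\cF$. We say
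\emph{strongly estimable} if the convergence is almost sure. We add \emph{under
\ref{A2}} if it holds for all processes satisfying~\ref{A2} with spectral density
in $\cF$. No rate and no uniformity are required.

We characterize the estimable parameters in two kinds of models. In a model
containing all positive even trigonometric polynomials, a single estimator is
universal: if $T$ can be estimated at all, it can be estimated by applying $T$ to
a smoothed periodogram (Theorem~\ref{th:plug}). In a locally bounded model, such
as $\cF_K$, the criterion is a one-sided continuity. Only the approximations of
$f$ whose memory is at most $d(f)$ matter (Theorem~\ref{th:bounded}). It follows
that some prior bound on $h$ in~(\ref{eq:additive}) is needed to estimate $d$,
but that no compactness is needed.

For i.i.d.\ observations, the existence of consistent procedures was studied by
Le Cam and Schwartz \cite{LS} and by Dembo and Peres \cite{DP}. The latter give
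topological criteria, and show that the hypotheses on a mean which can be decided
depend on the moments assumed. For ergodic processes, see Nobel \cite{Nob} and
Ryabko \cite{Rya} for conditions on families of laws, and Adams and Nobel
\cite{AN} for the impossibility of estimating a marginal density. The gap that we
find between trawl and ergodic processes is analogous to the one found by
Ornstein and Weiss \cite{OW} between Bernoulli and ergodic processes. From this
literature we borrow the idea of defeating an estimator by infinitely many small
perturbations, on larger and larger time scales. Here the perturbations have to
preserve both the form~(\ref{eq:trawl}) and the spectral density.

On the spectral side, P\"otscher \cite{Pot} proved that $d$ and $f(0)$ cannot be
estimated \emph{uniformly} over large models. This does not exclude consistency
for each process. Consistency does hold under further assumptions on the process,
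see \cite{DGH,FRS}, and \cite{BLSV,SV} for continuous time trawl processes with
L\'evy seeds. We know of no earlier characterization of the estimable spectral
parameters.

Section~\ref{sec:main} contains the main results, and Section~\ref{sec:ex}
applies them to specific parameters. Section~\ref{sec:bursts} introduces the
perturbations used for the converse statements. The remaining proofs are gathered
in Section~\ref{sec:proofs}, and Section~\ref{sec:concl} lists what is left open.

\section{Main results}\label{sec:main}

\subsection{Results on trawl processes}

Let $\cL\supset\cM$ be the set of even functions $g>0$ such that $g$ and $\ln g$
are integrable. For $f,g\in\cL$, set
\[
\Delta(g,f)=\int|g-f|+\int|\ln g-\ln f|\;.
\]
We write $r_g(k)=\int\rme^{\rmi k\lambda}g(\lambda)\,\mathrm d\lambda$ for the
covariances and $\sigma^2(g)=2\pi\exp\big(\frac1{2\pi}\int\ln g\big)$ for the
variance of the one-step linear prediction error.

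\begin{Def}\label{def:imit}
Let $(g_k)$ be random elements of $\cM$, each taking countably many values. We
say that $(g_k)$ \emph{imitates} $f\in\cM$ if
\begin{enumerate}[label=(\alph*)]
\item there are non-random $b_k\in\cL$ such that $\Delta(b_k,f)\to0$ and
$\P(g_k\ge b_k\text{ a.e.})\to1$;
\item $\int g_k\to\int f$ in probability;
\item there is a constant $C$ such that $\E g_k\le Cf$ for all $k$.
\end{enumerate}
\end{Def}

In particular, a non-random sequence imitates $f$ as soon as $\Delta(g_k,f)\to0$
and $g_k\le Cf$.

Let $F_m(\lambda)=\frac1{2\pi}\sum_{|k|<m}(1-|k|/m)\rme^{\rmi k\lambda}$ be the
Fej\'er kernel, and let
\[
\hat r_n(k)=\frac1n\sum_{t=1}^{n-k}(X_t-\bar X_n)(X_{t+k}-\bar X_n)
\]
be the empirical covariance. Denote by $\check r_n(k)$ a multiple of $1/n$
nearest to $\hat r_n(k)$. For $n\ge2$ and $m=\lceil\ln n\rceil$, define
\begin{equation}\label{eq:fhat}
\hat f_n(\lambda)=\frac1m+\frac1{2\pi}\sum_{|k|<m}\Big(1-\frac{|k|}m\Big)\,
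\check r_n(|k|)\,\rme^{\rmi k\lambda}\;.
\end{equation}
The second term is the periodogram smoothed by $F_m$, up to a rounding error of
at most $m/(4\pi n)<1/m$. Hence $\hat f_n$ belongs to the set $\mathcal P_+$ of
positive even trigonometric polynomials. The only purpose of the rounding is to
make $T(\hat f_n)$ measurable for every $T$.

\begin{prop}\label{prop:fhat}
Let $X$ be a trawl process with spectral density $f\in\cM$. Then $(\hat f_n)$
imitates $f$, and $\Delta(\hat f_{2^i},f)\to0$ a.s.\ as $i\to\infty$.
\end{prop}

Our first theorem says that no estimator can do more than $\hat f_n$.

\begin{theo}\label{th:plug}
Let $T$ be a parameter on a model $\cF\supset\mathcal P_+$. The following
assertions are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $T$ is estimable.
\item Some estimator of $T$ is consistent for all the trawl processes that have
spectral density in $\cF$ and finite moments of all orders.
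\item $T(g_k)\to T(f)$ in probability whenever $(g_k)$ is valued in $\cF$ and
imitates $f\in\cF$.
\item $T(\hat f_n)\to T(f)$ in probability for every trawl process with spectral
density $f\in\cF$.
\end{enumerate}
The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) hold for every model
$\cF\subset\cM$.
\end{theo}

These two results are proved in Sections~\ref{sec:pf-fhat}
and~\ref{sec:pf-plug}.

\subsection{Locally bounded models}

We call a model $\cF$ \emph{locally bounded} if, for every sequence $(g_k)$ in
$\cF$ converging in $L^1$ to an element of $\cF$, there is $M>0$ such that
\begin{equation}\label{eq:locbd}
1/M\le g_k\le Mf_{d(g_k)}\qquad\text{for all }k\;.
\end{equation}
This involves no smoothness, and the amplitude of the pole may be arbitrarily
small.

\begin{theo}\label{th:bounded}
Let $T$ be a parameter on a locally bounded model $\cF$. The following assertions
are equivalent.
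\begin{enumerate}[label=(\roman*)]
\item $T$ is estimable.
\item $T$ is strongly estimable.
\item $T(g_k)\to T(f)$ whenever $g_k,f\in\cF$, $\int|g_k-f|\to0$ and
$d(g_k)\le d(f)$ for all $k$.
\end{enumerate}
The implication (iii)$\Rightarrow$(ii) holds for every model $\cF\subset\cM$.
\end{theo}

The proof is in Section~\ref{sec:pf-bounded}.

\subsection{Estimation under ergodicity alone}

The restriction $d(g_k)\le d(f)$ comes from the fact that certain possibly
infinite integrals of $f$ can always be estimated. Let
$S_{t,i}=X_t+\dots+X_{t+2^i-1}$ and
\[
v_i(f)=2^{-i}\,\var\,S_{t,i}=2\pi\int F_{2^i}f\;,\qquad
\hat v_{i,n}=\min_{x\in\R}\;\frac{2^{-i}}n\sum_{t=1}^{n-2^i+1}(S_{t,i}-x)^2\;,
\]
with $\hat v_{i,n}=0$ if $2^i>n$. For $\beta\in[0,1/2)$, set
\[
W_\beta(f)=\sum_{i\ge1}i^{-2}\,2^{-2i\beta}\,v_i(f)\;,\qquad
\hat W_{\beta,n}=\sum_{i\ge1}i^{-2}\,2^{-2i\beta}\,\hat v_{i,n}\;.
\]
Recall that $2^{-2id}v_i(f_d)$ is bounded and bounded away from zero, uniformly
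in $i$ and in $d$ in compact subsets of $[0,1/2)$. Hence, for $f\in\cM$,
\begin{equation}\label{eq:Wfinite}
W_\beta(f)<\infty\iff d(f)\le\beta\;.
\end{equation}

\begin{prop}\label{prop:W}
Let $X$ satisfy~\ref{A2} with spectral density $f\in\cM$. Then, for each $\beta$,
$\hat W_{\beta,n}\to W_\beta(f)$ a.s.\ in $[0,\infty]$.
\end{prop}

\begin{theo}\label{th:ergodic}
Let $T$ be a parameter on a model $\cF\subset\cM$. Suppose that
\begin{equation}\label{eq:weakcont}
T(g_k)\to T(f)\quad\text{whenever } g_k,f\in\cF,\ \ r_{g_k}\to r_f
\text{ pointwise, and } d(g_k)\le d(f)\text{ for all }k\;.
\end{equation}
Then $T$ is strongly estimable under~\ref{A2}. Conversely, if $\cF\subset\cF_K$
and $T$ is estimable, then~(\ref{eq:weakcont}) holds.
\end{theo}

So, in the compact models of \cite{DRR}, the same parameters are estimable for
trawl processes and for ergodic processes. This fails in models that are only
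bounded. Indeed $\sigma^2$ is strongly estimable on all of $\cM$ by
Proposition~\ref{prop:fhat}, whereas we have the following result.

\begin{theo}\label{th:gap}
No estimator of $\sigma^2(f)$ is consistent in probability for all stationary
ergodic $\{-1,1\}$-valued processes whose spectral density $f\in\mathcal P_+$
satisfies $1/2\le2\pi f\le3/2$.
\end{theo}

The results of this subsection are proved in Sections~\ref{sec:pf-bounded}
and~\ref{sec:pf-gap}.

\section{Examples of spectral parameters}\label{sec:ex}

The proofs for this section are given in Section~\ref{sec:pf-ex}.

\subsection{Integrals of the spectral density}

The function $x-\ln x$, from which the Whittle contrast is built, turns out to
mark the exact limit of what can be estimated.

\begin{cor}\label{cor:Phi}
Let $\Phi:(0,\infty)\to\R$ be continuous. If $\Phi(x)/(x-\ln x)$ is bounded, then
$\int\Phi(f)$ is strongly estimable on $\cM$. Otherwise it is not estimable, even
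on $\{f\in\cM:d(f)=0\}$.
\end{cor}

Thus the prediction error is estimable. The interpolation error, which is a
one-to-one function of $\int1/f$, is not, and neither is $\sum_kr_f(k)^2$.

A value $f(\lambda_0)$ is not estimable on $\mathcal P_+$ either. Indeed
$1+k^{-1}(F_k(\cdot-\lambda_0)+F_k(\cdot+\lambda_0))$ imitates the constant $1$,
and its value at $\lambda_0$ is at least $1+1/(2\pi)$.

\subsection{The long memory parameter}

\begin{cor}\label{cor:d}
\begin{enumerate}[label=(\roman*)]
\item Let $0\le d'<d^*<1/2$. Suppose that an estimator of $d$ is consistent for
all trawl processes with a positive spectral density $c(f_{d'}+h)$, where $h$ is
a trigonometric polynomial. Then it is inconsistent for some trawl process with
spectral density exactly $f_{d^*}$ and finite moments of all orders.
\item Let $M>0$ and, with $\inf\emptyset=1/2$, let
\[
\hat d_n=\inf\big\{\beta\in[0,1/2):\
\hat W_{\beta,n}\le2M\,\hat r_n(0)\,W_\beta(f_\beta)\big\}\;.
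\]
Let $X$ satisfy~\ref{A2} with a spectral density $f\in\cM$ such that
$f\le M\,r_f(0)\,f_{d(f)}$. Then, a.s., $\hat d_n\to d(f)$ and
$\hat d_n\le d(f)$ for all large $n$.
\item On the model $\{cf_d:c>0,\ 0\le d<1/2\}$, a function of $d$ is estimable if
and only if it is left-continuous. It is then strongly estimable under~\ref{A2}.
\end{enumerate}
\end{cor}

By (i), no estimator can dispense with knowing the radius of the smoothness balls
used for $h$ in \cite[Lemma~3]{DRR}. The model in (ii) contains any given
$\cF_K$ once $M$ is large enough. It also contains discontinuous densities, and
for $M\ge3$ it contains the sequence $1+f_d/k\to1$, along which the memory
parameter is not continuous if $d>0$.

By (iii), for $0<d_0<1/2$, one can decide between $d\le d_0$ and $d>d_0$ with
a.s.\ finitely many errors. In contrast, no test of $d<d_0$ against $d\ge d_0$
has both error probabilities tending to zero for every seed.

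\subsection{Integer valued seeds and the trawl exponent}

The seeds constructed for Theorem~\ref{th:plug} need not satisfy
$\cov(\gamma(u),\gamma(v))\sim u\wedge v$. This condition does not help to
estimate the memory, even in its exact form.

\begin{prop}\label{prop:alpha}
Consider the trawl processes whose seed is integer valued and non-decreasing on
$[0,\infty)$, with $\gamma(0)=0$, independent increments and $\var\,\gamma(u)=u$,
and whose trawl sequence is decreasing, with $a_j=c(j+1)^{-\alpha}$ for large
$j$, for some $c>0$ and $\alpha\in(1,2)$. No estimator of $\alpha$ is consistent
in probability for all of them.
\end{prop}

\begin{Rem}
Suppose that $\sum_{j\ge k}\var\,\gamma(a_j)$ decays polynomially in $k$ and that
$\sum_j\E|\gamma(a_j)-\E\gamma(a_j)|^6<\infty$. Then the empirical covariances
converge at a polynomial rate \cite[Theorem~1 and Corollary~1]{DRR}. Hence
$\hat f_n(0)=(F_m*f)(0)+o_P(1)$, and $\ln\hat f_n(0)/(2\ln m)$ is consistent for
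$d$ on all of $\cM$. Corollary~\ref{cor:d}(i) shows that the decay condition
cannot be removed, and Proposition~\ref{prop:alpha} shows the same for the moment
condition.
\end{Rem}

\section{Clusters and bursts}\label{sec:bursts}

A \emph{cluster} is a centered random sequence $\xi=(\xi(j))_{j\ge0}$ with
$\E\|\xi\|^2<\infty$, where $\|\cdot\|$ is the norm of $\ell^2$. Sequences are
extended by zero to negative indices. We set
\[
\hat\xi(\lambda)=\sum_j\xi(j)\rme^{-\rmi j\lambda}\;,\qquad
|\xi|_q=\Big(\sum_j\E|\xi(j)|^q\Big)^{1/q}\le\big(\E\|\xi\|^q\big)^{1/q}
\quad(q\ge2)\;.
\]
Given independent copies $(\xi_k)$ of $\xi$, let $X^\xi_t=\sum_k\xi_k(t-k)$.

Up to its mean, a trawl process equals $X^\xi$ with
$\xi(j)=\gamma(a_j)-\E\gamma(a_j)$. Conversely every $X^\xi$ is a trawl process:
choose distinct $a_j\to0$ and put $\gamma(a_j)=\xi(j)$. By Parseval's identity,
$X^\xi$ has variance $|\xi|_2^2$ and spectral density $\E|\hat\xi|^2/(2\pi)$,
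which we also call the spectral density of $\xi$. If $|\xi|_q<\infty$, then
$X^\xi_0\in L^q$ by Rosenthal's inequality \cite[Lemma~1]{DRR}.

We use two classical facts on Hardy spaces \cite[Chapter~17]{Rud}. First, if
$\psi\in\ell^2(\N)$ is not zero, then $\ln|\hat\psi|$ is integrable. Second,
every $g\in\cL$ has a real \emph{outer factor} $\chi_g\in\ell^2(\N)$, with
\[
|\hat\chi_g|^2=2\pi g\;,\qquad\|\chi_g\|^2=\int g\;,\qquad
\chi_g(0)=\sigma(g)>0\;.
\]

Since estimators are only measurable, we need convergence in total variation. A
Gaussian component will provide it.

\begin{lem}\label{lem:TV}
Let $G_i,G$ be centered Gaussian vectors of $\R^n$, with $G$ non-degenerate. Let
$Y_i$ be independent of $G_i$ and $Y$ independent of $G$. If $G_i\to G$ and
$Y_i\to Y$ in law, then $G_i+Y_i\to G+Y$ in total variation.
\end{lem}
\begin{proof}
For large $i$, $G_i$ has a density $p_i$, which converges uniformly to the
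bounded continuous density $p$ of $G$. Hence $\E p_i(x-Y_i)\to\E p(x-Y)$ for all
$x$, and Scheff\'e's lemma applies.
\end{proof}

Fix a standard normal variable $\varepsilon$, and consider clusters of the form
\begin{equation}\label{eq:G}
\xi=\varepsilon\psi+\zeta\;,\qquad\psi\in\ell^2(\N)\text{ non-random},\quad
\zeta\text{ a cluster independent of }\varepsilon\;.
\end{equation}
For two such clusters, $|\xi-\xi'|_2^2=\|\psi-\psi'\|^2+|\zeta-\zeta'|_2^2$. So
the form~(\ref{eq:G}) is preserved by $|\cdot|_2$ limits. We call $\xi$
\emph{regular} if it has this form, with $\psi\ne0$ and $\E\|\xi\|^q<\infty$ for
all $q$. When $\psi\ne0$, the finite-dimensional laws of $X^{\varepsilon\psi}$
are non-degenerate. By Lemma~\ref{lem:TV}, the map sending a
cluster~(\ref{eq:G}) to the law of $(X_1^\xi,\dots,X_n^\xi)$ is therefore
continuous at every regular cluster, from $|\cdot|_2$ to total variation.

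The next lemma removes a small part of the spectrum.

\begin{lem}\label{lem:filter}
Let $\xi$ be a regular cluster with spectral density $f\in\cM$. Let $u_k\in\cL$
satisfy $u_k\le f$ and $\Delta(u_k,f)\to0$. Then there are regular clusters
$\xi^{(k)}$ with spectral densities $u_k$ such that $|\xi^{(k)}-\xi|_q\to0$ for
all $q\ge2$.
\end{lem}
\begin{proof}
Let $\varphi_k$ be the outer factor of $u_k/(2\pi f)$, and let
$\xi^{(k)}=\varphi_k*\xi$. Since $|\hat\varphi_k|^2=u_k/f\in(0,1]$, this is a
regular cluster with spectral density $u_k$. We have $\|\varphi_k\|\le1$ and
$\varphi_k(0)^2=\exp\big(\frac1{2\pi}\int\ln(u_k/f)\big)\to1$. Hence
$\hat\varphi_k\to1$ in measure, and $\|\xi^{(k)}-\xi\|\to0$ a.s.\ by dominated
convergence. As $\|\xi^{(k)}-\xi\|\le2\|\xi\|$, we get
$\E\|\xi^{(k)}-\xi\|^q\to0$.
\end{proof}

The part removed will be put back in the form of rare and long stretches of
noise.

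\begin{Def}
Let $p\in(0,1]$, let $L\ge1$ be an integer, and let $e$ be a random element of
$\cL$ with finitely many values. The \emph{burst} $B(p,e,L)$ is the cluster
\[
\theta\;\chi_e*(Z_0,\dots,Z_{L-1},0,0,\dots)\;,
\]
where $\theta$ is Bernoulli with mean $p/L$, the $Z_u$ are standard normal, and
$\theta,e,Z_0,\dots,Z_{L-1}$ are independent.
\end{Def}

\begin{lem}\label{lem:burst}
The burst $B=B(p,e,L)$ has spectral density $p\,\E e$. For all $q\ge2$, we have
$\E\|B\|^q<\infty$ and
\[
|B|_q^q\le\E|Z_0|^q\;\E\Big(\int e\Big)^{q/2}\;.
\]
As $L\to\infty$, the finite-dimensional laws of $X^B$ converge to those of
$G^1+\dots+G^\nu$. Here $\nu$ is Poisson with mean $p$ and independent of the
$G^i$, which are independent copies of a process that, given $e$, is centered
stationary Gaussian with spectral density $e$.
\end{lem}
\begin{proof}
We have $\E|\hat B|^2=(p/L)\,L\,\E|\hat\chi_e|^2$ and
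$\|B\|\le\|\chi_e\|\sum_u|Z_u|$. Given $e$ and $\theta=1$, $B(j)$ is Gaussian
with a variance $w_j\le\int e$, and $\sum_jw_j=L\int e$. Thus
$\sum_jw_j^{q/2}\le L(\int e)^{q/2}$, which gives the bound on $|B|_q$.

For the last assertion, take independent copies $(\theta_k,e^k)$ of $(\theta,e)$
and an independent standard normal array $(Z_{k,u})_{k,u\in\Z}$. Compare
\[
X^B_t=\sum_{k\in\Z}\theta_k\sum_{u=k}^{k+L-1}\chi_{e^k}(t-u)Z_{k,u}
\qquad\text{and}\qquad
Y_t=\sum_{k=1-L}^{0}\theta_k\sum_{u\in\Z}\chi_{e^k}(t-u)Z_{k,u}\;.
\]
For a given $u$, the two ranges of $k$ have a symmetric difference of size
$2(|u|\wedge L)$. Hence
\[
\E(X_t^B-Y_t)^2=2p\sum_u\E\big[\chi_e(t-u)^2\big]\,
\Big(\frac{|u|}L\wedge1\Big)\longrightarrow0\;.
\]
Finally, $Y$ has the announced form with $\nu$ replaced by a binomial $(L,p/L)$
variable.
\end{proof}

Poisson sums of copies of a stationary process were obtained as limits of linear
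processes by Bickel and B\"uhlmann \cite{BB}. What we use in
Lemma~\ref{lem:burst} is that neither the spectral density nor the moment bound
depends on $L$.

\section{Proofs}\label{sec:proofs}

Note that $f_d\ge1/(4\pi)$, so every $f\in\cM$ is bounded away from zero, and
that $f_{d'}\le2f_d$ for $0\le d'\le d<1/2$. From $|x|=2x_+-x$ and
$\ln y\le y-1$ we get, for $f\in\cM$ and $g\in\cL$,
\begin{equation}\label{eq:log}
\int|\ln g-\ln f|\le\frac2{\inf f}\int|g-f|+\int\ln f-\int\ln g\;.
\end{equation}
Also, for each $f\in\cM$ there is $C$ such that
\begin{equation}\label{eq:A1w}
F_m*f\le Cf\qquad\text{for all }m\ge1\;.
\end{equation}
It is enough to check this for $f=f_d$ at a point $\lambda\in[-\pi,\pi]$. If
$|\mu|\ge|\lambda|/2$, then $f_d(\mu)\le Cf_d(\lambda)$. If $|\mu|<|\lambda|/2$,
then $F_m(\lambda-\mu)\le C/|\lambda|$, and the integral of $f_d$ over these
$\mu$ is at most $C|\lambda|f_d(\lambda)$.

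\subsection{On the smoothed periodogram}\label{sec:pf-fhat}

\begin{proof}[Proof of Proposition~\ref{prop:fhat}]
We may assume that $X=X^\xi$ is centered. Write $r=r_f$. Since $f\in L^p$ for
some $p>1$, the Hausdorff--Young and H\"older inequalities give $c\in(0,1/4]$
such that
\begin{equation}\label{eq:rate}
\frac1n\sum_{|k|<n}|r(k)|=O(n^{-2c})\;.
\end{equation}
All the bounds below are uniform in $0\le h<m$. By~(\ref{eq:rate}),
$\var\,\bar X_n=O(n^{-2c})$. So $\check r_n(h)$ differs by $O(n^{-c})$, in
$L^1(\P)$, from
\[
\frac1n\sum_{t=1}^{n-h}X_tX_{t+h}=\sum_{k,l}A_{kl}(h)\;,\qquad
A_{kl}(h)=\frac1n\sum_{t=1}^{n-h}\xi_k(t-k)\,\xi_l(t+h-l)\;.
\]
As is done for linear processes without a fourth moment \cite{DR}, we treat the
terms $k\neq l$ and $k=l$ separately.

\smallskip\noindent\textbf{Off-diagonal terms.}
For $k\ne l$ and $k'\ne l'$, the variables $A_{kl}$ and $A_{k'l'}$ are square
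integrable, and they are orthogonal unless $\{k,l\}=\{k',l'\}$. The kernels
$\Gamma_k(s,t)=\E[\xi(s-k)\xi(t-k)]$ are positive semi-definite and sum to
$r(s-t)$. Therefore
\[
\E\Big(\sum_{k\ne l}A_{kl}(h)\Big)^2
\le\frac2{n^2}\sum_{k,l}\sum_{s,t=1}^{n-h}\Gamma_k(s,t)\,\Gamma_l(s+h,t+h)
=\frac2{n^2}\sum_{s,t=1}^{n-h}r(s-t)^2=O(n^{-2c})\;.
\]

\smallskip\noindent\textbf{Diagonal terms.}
Let $U_k(h)=A_{kk}(h)\1\{\|\xi_k\|^2\le\sqrt n\}$. These variables are
independent, $|U_k(h)|\le n^{-1/2}$, and $\sum_k\E|U_k(h)|\le r(0)$. Hence
$\sum_kU_k(h)$ has variance at most $r(0)n^{-1/2}$. Its mean is
$(1-h/n)\,r_{f^{[n]}}(h)$, where
\[
f^{[n]}=\frac1{2\pi}\,\E\big[|\hat\xi|^2\,\1\{\|\xi\|^2\le\sqrt n\}\big]\;.
\]
The remaining diagonal terms need not concentrate, but they have a sign. Indeed
$nA_{kk}$ is the autocorrelation of the finite sequence
$(\xi_k(t-k))_{1\le t\le n}$, so its Fourier transform is non-negative.

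Collecting these facts and setting $b_n=F_m*F_n*f^{[n]}$, we obtain
\begin{equation}\label{eq:decomp}
\hat f_n=b_n+D_n+\frac1m+R_n\;,
\end{equation}
where $D_n\ge0$, $\E D_n=F_m*F_n*(f-f^{[n]})$ and $\E\sup|R_n|=O(mn^{-c})$. By
Markov's inequality,
\begin{equation}\label{eq:lower}
\P(\hat f_n\ge b_n\text{ everywhere})\ge1-O(m^2n^{-c})\;.
\end{equation}

\smallskip\noindent\textbf{Convergence of $b_n$.}
Since $f^{[n]}\uparrow f$ a.e., we have $b_n\to f$ in $L^1$. Choose $j$ and $n_0$
such that $V=\xi(j)\1\{\|\xi\|^2\le\sqrt{n_0}\}$ is not a.s.\ zero. The sequence
$\psi=\E[V\xi]\in\ell^2(\N)$ is not zero, and
$|\hat\psi|^2\le2\pi\,\E[V^2]\,f^{[n_0]}$ by the Cauchy--Schwarz inequality. Thus
$\ln f^{[n_0]}$ is integrable. By Jensen's inequality and monotone convergence,
\[
\int\ln b_n\ge\int\ln f^{[n]}\longrightarrow\int\ln f\;.
\]
With~(\ref{eq:log}), this gives $\Delta(b_n,f)\to0$.

\smallskip\noindent\textbf{Conclusion.}
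We have proved (a) of Definition~\ref{def:imit}. By the ergodic theorem,
$\int\hat f_n=\check r_n(0)+2\pi/m\to\int f$ a.s., which gives (b).
By~(\ref{eq:decomp}), $\E\hat f_n\le F_m*F_n*f+O(1)$, so (c) follows
from~(\ref{eq:A1w}).

Along $n=2^i$, (\ref{eq:lower}) and the Borel--Cantelli lemma show that, a.s.,
$\hat f_n\ge b_n$ eventually. Then $\int|\hat f_n-b_n|=\int\hat f_n-\int b_n\to0$
and $\int\ln\hat f_n\ge\int\ln b_n$. Using~(\ref{eq:log}) again,
$\Delta(\hat f_n,f)\to0$ a.s.\ along this subsequence.
\end{proof}

\subsection{Necessity: proof of Theorem~\ref{th:plug}}\label{sec:pf-plug}

The implications (iv)$\Rightarrow$(i)$\Rightarrow$(ii) are obvious, and
(iii)$\Rightarrow$(iv) follows from Proposition~\ref{prop:fhat}. It remains to
prove (ii)$\Rightarrow$(iii), for an arbitrary model $\cF$.

Let $(T_n)$ be as in (ii). Suppose that $(g_k)$ is valued in $\cF$ and imitates
$f\in\cF$, but that $T(g_k)$ does not converge to $T(f)$ in probability. We shall
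construct a trawl process with spectral density $f$ and moments of all orders for
which $(T_n)$ is inconsistent.

\smallskip\noindent\textbf{Step 1: splitting $f$.}
Pass to a subsequence, and condition each $g_k$ on a suitable event whose
probability is bounded away from zero. This only changes the constant in (c). We
may thus assume that, for some $\eta>0$ and $\epsilon_k\to0$, each $g_k$ takes
finitely many values, all of which satisfy
\begin{equation}\label{eq:values}
\rho(T(g_k),T(f))>2\eta\;,\qquad g_k\ge b_k\;,\qquad
\Big|\int g_k-\int f\Big|\le\epsilon_k\;.
\end{equation}
We still have $\E g_k\le Cf$ for some $C\ge1$. Replacing $b_k$ by $b_k\wedge f$,
we may also assume that $b_k\le f$. By~(\ref{eq:values}),
$\int|g_k-f|\le\epsilon_k+2\int|b_k-f|$. So $g_k\to f$ in $L^1$, uniformly over
its values, and $\E g_k\to f$ in $L^1$.

Put $p=1/(2C)$ and, for $k\ge2$,
\[
u_k=\Big(1-\frac1k\Big)\min\Big(b_k\,,\ \frac{f-p\,\E g_k}{1-p}\Big)\;,\qquad
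e_k=g_k-u_k\;,\qquad s_k=f-p\,\E g_k-(1-p)u_k\;.
\]
Only $e_k$ is random, and we have
\begin{equation}\label{eq:split}
u_k+e_k=g_k\;,\qquad u_k+p\,\E e_k+s_k=f\;.
\end{equation}
The second term in the minimum is at least $f/2$ and tends to $f$ in $L^1$, hence
also for $\Delta$. So $u_k\le f$ and $\Delta(u_k,f)\to0$. Moreover
$e_k\ge b_k/k$ and $s_k\ge f/(2k)$, so both belong to $\cL$. Finally
$\int s_k\to0$, and $\int e_k\to0$ uniformly over the values of $e_k$.

\smallskip\noindent\textbf{Step 2: one perturbation.}
Let $\xi$ be a regular cluster with spectral density $f$, let $N\ge2$ and
$\delta>0$. We claim that there are a regular cluster $\xi'$ with spectral
density $f$ and an integer $n\ge N$ such that $|\xi'-\xi|_q\le\delta$ for
$q=2,\dots,N$, and
\begin{equation}\label{eq:fail}
\P\big(\rho(T_n(X^{\xi'}),T(f))>\eta\big)>\kappa:=\tfrac12\,p\,\rme^{-2}\;.
\end{equation}
Note that $\kappa$ does not depend on $\xi$, $N$ or $\delta$.

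Take $\xi^{(k)}$ from Lemma~\ref{lem:filter} and set
\[
\xi'=\xi^{(k)}+B(p,e_k,L)+B(1,s_k,L)\;,
\]
where the two bursts are independent of each other and of everything constructed
before. This cluster is regular. By~(\ref{eq:split}) its spectral density is $f$,
whatever $k$ and $L$. By Lemmas~\ref{lem:filter} and~\ref{lem:burst}, we can fix
$k$ so that $|\xi'-\xi|_q\le\delta$ for $q=2,\dots,N$ and for all $L$.

For each value $g$ of $g_k$, let $X^g$ be the sum of $X^{\xi^{(k)}}$ and of an
independent centered Gaussian process with spectral density $g-u_k$. It is the
trawl process with cluster $\xi^{(k)}+Z\chi_{g-u_k}$, where $Z$ is an independent
standard normal variable. It has moments of all orders and spectral density
$g\in\cF$, so $T_n(X^g)\to T(g)$ in probability. There are finitely many values
$g$. By~(\ref{eq:values}) we can therefore fix $n\ge N$ such that
\[
\P\big(\rho(T_n(X^g),T(f))>\eta\big)>1/2\qquad\text{for all of them.}
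\]

Now let $L\to\infty$. By Lemmas~\ref{lem:burst} and~\ref{lem:TV}, the law of
$(X_1^{\xi'},\dots,X_n^{\xi'})$ converges in total variation to that of
$X^{\xi^{(k)}}$ plus two independent Poisson sums. With probability
$p\,\rme^{-p}\rme^{-1}>2\kappa$, the first sum has exactly one term and the
second has none. On this event the limit is a mixture of the processes $X^g$.
Hence~(\ref{eq:fail}) holds for large $L$.

\smallskip\noindent\textbf{Step 3: iteration.}
We work on a product space that carries $\varepsilon$ and the variables used by
the successive bursts. Start from $\xi^0=\varepsilon\chi_f$, $n_0=1$ and
$\delta_0=1$. Given $(\xi^i,n_i,\delta_i)$, apply Step~2 with $N=n_i+1$ and
$\delta=\delta_i/2$ to get $\xi^{i+1}$ and $n_{i+1}$. By the continuity noted
after~(\ref{eq:G}), there is $\delta_{i+1}\in(0,\delta_i/2]$ such
that~(\ref{eq:fail}) holds at $n=n_{i+1}$ for every cluster of the
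form~(\ref{eq:G}) within $|\cdot|_2$ distance $\delta_{i+1}$ of $\xi^{i+1}$.

The sequence $(\xi^i)$ is Cauchy for $|\cdot|_q$, for every integer $q\ge2$. Its
limit $\xi^\infty$ has the form~(\ref{eq:G}) and spectral density $f$, and
$X^{\xi^\infty}$ has moments of all orders. Moreover
$|\xi^\infty-\xi^i|_2\le\sum_{l\ge i}\delta_l/2\le\delta_i$. So $\xi^\infty$
satisfies~(\ref{eq:fail}) at $n=n_i$ for all $i\ge1$, which contradicts (ii).
\qed

\subsection{One-sided continuity}\label{sec:pf-bounded}

\begin{proof}[Proof of Proposition~\ref{prop:W}]
By the ergodic theorem, $\hat v_{i,n}\to v_i(f)$ a.s.\ for each $i$. Fatou's
lemma gives $\liminf_n\hat W_{\beta,n}\ge W_\beta(f)$. Taking $x=\E S_{t,i}$ in
the definition of $\hat v_{i,n}$, we also get
\[
\hat W_{\beta,n}\le\frac1n\sum_{t=1}^nY_t\;,\qquad
Y_t=\sum_{i\ge1}i^{-2}\,2^{-2i\beta-i}\,(S_{t,i}-\E S_{t,i})^2\;.
\]
If $W_\beta(f)<\infty$, then $(Y_t)$ is stationary and ergodic with mean
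$W_\beta(f)$, and the ergodic theorem gives the matching upper bound.
\end{proof}

In the next lemma, $\Theta(f)$ denotes either $f$, as an element of $L^1$, or
$r_f$, as an element of $\R^\N$. Both spaces are separable and metrizable.

\begin{lem}\label{lem:suff}
Let $\cF\subset\cM$. Suppose that $T(g_k)\to T(f)$ whenever $g_k,f\in\cF$,
$\Theta(g_k)\to\Theta(f)$ and $d(g_k)\le d(f)$ for all $k$. Then $T$ is strongly
estimable in the first case, and strongly estimable under~\ref{A2} in the second.
\end{lem}
\begin{proof}
We first show that countably many values of $\beta$ are enough. For $O$ in a
countable base of open sets and $l\ge1$, let $J_{O,l}$ be the set of
$\beta\in[0,1/2)$ such that the oscillation of $T$ on
\[
\{g\in\cF:\ \Theta(g)\in O,\ d(g)\le\beta\}
\]
is at most $1/l$. It is either empty or an interval starting at $0$. Let $J$ be
the countable set made of the rationals of $[0,1/2)$ and of the maxima of those
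$J_{O,l}$ that have one. Put $\Psi(f)=\big(\Theta(f),(W_\beta(f))_{\beta\in
J}\big)$, where the last coordinates lie in $[0,\infty]$. We claim that, for
$g_k,f\in\cF$,
\begin{equation}\label{eq:Psi}
\Psi(g_k)\to\Psi(f)\quad\Longrightarrow\quad T(g_k)\to T(f)\;.
\end{equation}
Fix $l$. By the assumption on $T$, there is $O\ni\Theta(f)$ with
$d(f)\in J_{O,l}$. Hence there is $\beta\in J\cap J_{O,l}$ with $\beta\ge d(f)$.
Since $W_\beta(g_k)\to W_\beta(f)<\infty$, (\ref{eq:Wfinite}) gives
$d(g_k)\le\beta$ for large $k$. Also $\Theta(g_k)\in O$ for large $k$. Thus
$\rho(T(g_k),T(f))\le1/l$ eventually, which proves~(\ref{eq:Psi}).

Next, there is an estimator $\hat\Psi_n$ converging a.s.\ to $\Psi(f)$. For the
$W_\beta$, use Proposition~\ref{prop:W}. For $\Theta$, use $\hat f_{2^i}$ with
$2^i\le n<2^{i+1}$ in the first case, and the empirical covariances in the
second. Fix a metric for the product topology, and a sequence $(h_j)$ in $\cF$
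such that $(\Psi(h_j))$ is dense in $\Psi(\cF)$. Let $j_n$ be the first index
that minimizes the distance from $\Psi(h_j)$ to $\hat\Psi_n$ up to $1/n$. Then
$\Psi(h_{j_n})\to\Psi(f)$ a.s., and $T(h_{j_n})\to T(f)$ a.s.\
by~(\ref{eq:Psi}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bounded}]
Lemma~\ref{lem:suff} gives (iii)$\Rightarrow$(ii), and (ii)$\Rightarrow$(i) is
obvious. Assume (i), and let $g_k,f$ be as in (iii). By~(\ref{eq:locbd}),
$1/M\le g_k\le2Mf_{d(f)}\le Cf$. The lower bound and the $L^1$ convergence give
$\Delta(g_k,f)\to0$. So $(g_k)$ imitates $f$, and Theorem~\ref{th:plug} yields
$T(g_k)\to T(f)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ergodic}]
The first assertion is contained in Lemma~\ref{lem:suff}. For the converse, we
use that $f_d+h\ge a_K$ on $K$ for some constant $a_K>0$ \cite[Lemma~12]{DRR}.

Let $g_k=c_k(f_{d_k}+h_k)$ and $f$ belong to $\cF_K$, with $r_{g_k}\to r_f$
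pointwise. Then $g_k\to f$ weakly, as measures on the circle. The sequence
$(c_k)$ is bounded because $2\pi a_Kc_k\le\int g_k$. Consider a subsequence along
which $(c_k,d_k,h_k)\to(c,d,h)$. Along it, $g_k\to c(f_d+h)$ uniformly outside
any neighborhood of $0$. Hence $f=c(f_d+h)$ and $c>0$. Since
$\int g_k\to\int f$, Scheff\'e's lemma gives convergence in $L^1$.

By compactness of $K$, it follows that the whole sequence converges to $f$ in
$L^1$ and that $\inf_kc_k>0$. The $h_k$ being uniformly bounded,
(\ref{eq:locbd}) holds. So every $\cF\subset\cF_K$ is locally bounded, and
(\ref{eq:weakcont}) is the same condition as (iii) in Theorem~\ref{th:bounded}.
\end{proof}

\subsection{The ergodic case: proof of Theorem~\ref{th:gap}}\label{sec:pf-gap}

Suppose that $(T_n)$ is such an estimator. Endow the laws on $\{-1,1\}^\Z$ with
the weak topology. Let $\mathcal E$ be the set of stationary ergodic laws that
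are invariant under $X\mapsto-X$ and have uncorrelated coordinates. The ergodic
laws form a $G_\delta$ subset of the stationary ones \cite{Par}, and the other
two conditions are closed. So $\mathcal E$ is a non-empty Baire space, and
$\sigma^2=1$ on it. With $\eta=0.03$, the sets
\[
\mathcal U_N=\big\{P\in\mathcal E:\ P(|T_n-1|>\eta)>1/2
\text{ for some }n\ge N\big\}
\]
are open in $\mathcal E$. It suffices to show that they are dense, since $(T_n)$
is inconsistent for every law in their intersection.

Let $P\in\mathcal E$ and $k\ge1$. Consider a block $(Y,\tau Y)$ of length $2k$,
where $Y$ has the law of $(X_1,\dots,X_k)$ under $P$ and $\tau$ is an independent
sign. Let $Q^\pm$ be the law obtained by concatenating independent blocks with
$\E\tau=\pm1/2$ and choosing the origin uniformly in a block. It is stationary
and ergodic. At positive lags, its only non-zero covariance is $\pm1/4$, at lag
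$k$. Hence
\[
2\pi f(\lambda)=1\pm\tfrac12\cos k\lambda\;,\qquad
\sigma^2(f)=\frac{2+\sqrt3}4<1-2\eta\;.
\]
As $k\to\infty$, a fixed time window lies in one half of a block with probability
tending to one. By the symmetry of $P$, it follows that $Q^\pm\to P$. Given an
open neighborhood $\mathcal V$ of $P$, fix $k$ such that
$Q=(Q^++Q^-)/2\in\mathcal V$. By consistency under $Q^+$ and $Q^-$, we can then
fix $n\ge N$ with $Q(|T_n-1|>\eta)>1/2$.

Now form groups of $L$ consecutive blocks. Independently for each group, let a
fair coin decide whether all its blocks are drawn as for $Q^+$ or as for $Q^-$.
Choose the origin uniformly in a group. The resulting law $P_L$ is stationary,
ergodic and symmetric. Its coordinates are uncorrelated because now $\E\tau=0$.
So $P_L\in\mathcal E$. As $L\to\infty$ we have $P_L\to Q$, and thus
$P_L\in\mathcal V\cap\mathcal U_N$ for large $L$. \qed

\subsection{Proofs for the examples}\label{sec:pf-ex}

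\begin{proof}[Proof of Corollary~\ref{cor:Phi}]
If $\Delta(g_k,f)\to0$, then $g_k\to f$ in measure and $(g_k-\ln g_k)$ is
uniformly integrable. If $\Phi(x)/(x-\ln x)$ is bounded, it follows that
$\int\Phi(g_k)\to\int\Phi(f)$, and we conclude by Proposition~\ref{prop:fhat}.

Otherwise there is a sequence $(x_k)$, tending to $0$ or to $\infty$, such that
$m_k=\lceil|\Phi(x_k)|\rceil$ satisfies $(x_k-\ln x_k)/m_k\to0$. Split $[0,\pi]$
into $m_k$ equal intervals. Let $g_k$ be the even function equal to $x_k$ on one
of them and to $1$ on the others.

If $x_k\to0$, choose the first interval. Then $g_k\le1$ for large $k$, and
$\Delta(g_k,1)\to0$. If $x_k\to\infty$, choose the interval uniformly at random.
Then $g_k\ge1$ for large $k$, $\int g_k\to2\pi$ and $\E g_k\le1+x_k/m_k$. In both
cases $(g_k)$ imitates the constant $1$, while
\[
\Big|\int\Phi(g_k)-\int\Phi(1)\Big|
=2\pi\,\frac{|\Phi(x_k)-\Phi(1)|}{m_k}\longrightarrow2\pi\;.
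\]
By Theorem~\ref{th:plug}, the parameter is not estimable.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:d}]
(i) The densities $g_k=f_{d'}/k+F_k*f_{d^*}$ have the required form and converge
to $f_{d^*}$ in $L^1$. By~(\ref{eq:A1w}), $1/(4\pi)\le g_k\le Cf_{d^*}$. So they
imitate $f_{d^*}$, although $d(g_k)=d'$. Apply (ii)$\Rightarrow$(iii) of
Theorem~\ref{th:plug} to the model $\{f_{d^*},g_1,g_2,\dots\}$.

(ii) Let $d=d(f)$. We have $W_d(f)\le M\,r_f(0)\,W_d(f_d)<\infty$. By
Proposition~\ref{prop:W}, a.s., $\hat d_n\le d$ for large $n$. If $0\le d'<d$,
then a.s.
\[
\inf_{\beta\le d'}\hat W_{\beta,n}=\hat W_{d',n}\longrightarrow\infty\;,
\qquad\text{while}\qquad\sup_{\beta\le d'}W_\beta(f_\beta)<\infty\;.
\]
Hence $\hat d_n\ge d'$ for large $n$.

(iii) This model is $\cF_K$ with $K=[0,1/2]\times\{0\}$. The covariances of
$c_kf_{d_k}$ converge to those of $cf_d$ if and only if $(c_k,d_k)\to(c,d)$. For
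a function of $d$, Condition~(\ref{eq:weakcont}) is thus left-continuity, and
Theorem~\ref{th:ergodic} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:alpha}]
Suppose that $(T_n)$ is consistent. Fix $1<\alpha<\alpha'<2$ and, for $l\ge1$,
let
\[
\pi_l=l^{-\alpha}-(l+1)^{-\alpha}\;,\qquad
\pi'_l=\tfrac12\big(l^{-\alpha'}-(l+1)^{-\alpha'}\big)\;.
\]
Then $0<\pi_l'\le\pi_l\le1/l$. Given positive integers $(H_l)$, we define trawl
processes $X^{(L)}$ for $L\in\N\cup\{\infty\}$. The trawl sequence is
\[
a_j=\sum_{l>j}\big(\pi_l'+(\pi_l-\pi_l')\1\{l\le L\}\big)\;.
\]
On a part of $(a_l,a_{l-1}]$ of length $\pi_l'$, the seed makes Poisson jumps of
size $1$ at rate $1$. On the rest of this interval, which is empty if $l>L$, it
makes Poisson jumps of size $H_l$ at rate $H_l^{-2}$. Beyond $a_0$ it evolves as
a standard Poisson process.

All these processes belong to the class considered. For finite $L$, the trawl
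exponent is $\alpha'$ and the law of $X^{(L)}$ depends only on $H_1,\dots,H_L$.
For $L=\infty$, the exponent is $\alpha$. A jump in $(a_l,a_{l-1}]$ affects $l$
consecutive observations. Building all the processes from the same Poisson
variables, we therefore have
\[
\P\big(X_t^{(\infty)}\ne X_t^{(L)}\big)\le\sum_{l>L}l\,\pi_l\,H_l^{-2}
\le\sum_{l>L}H_l^{-2}\;.
\]

We choose the $H_l$ recursively, starting from $n_0=1$. Given $n_{L-1}$, take
$H_L$ with $H_L^2\ge2^Ln_{L-1}$. Then take $n_L>n_{L-1}$ such that
$\P(|T_{n_L}(X^{(L)})-\alpha'|>1/L)\le1/L$. The processes $X^{(\infty)}$ and
$X^{(L)}$ coincide on $\{1,\dots,n_L\}$ with probability at least $1-2^{-L}$.
Hence $T_{n_L}(X^{(\infty)})\to\alpha'\neq\alpha$ in probability, a
contradiction.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have determined which spectral parameters of a trawl process can be estimated
without knowledge of the seed, in models containing $\mathcal P_+$ and in locally
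bounded models. The negative results use seeds adapted to the estimator. They do
not apply when the seed is known to be, for instance, Poisson or binomial.

Three cases are not settled here. For a model of neither kind,
Theorem~\ref{th:plug} gives a necessary condition and Theorem~\ref{th:bounded} a
sufficient one, and we have no exact criterion. For models containing
$\mathcal P_+$, we do not know whether every estimable parameter is strongly
estimable. Finally, Theorem~\ref{th:gap} shows that the criterion under~\ref{A2}
differs from the one for trawl processes outside compact models, and it remains
to be found.

\begin{thebibliography}{99}\small

\bibitem{AN} T.~M. Adams and A.~B. Nobel. On density estimation from ergodic
processes. \emph{Ann. Probab.} 26 (1998), 794--804.

\bibitem{BLSV} M. Bennedsen, A. Lunde, N. Shephard and A.~E.~D. Veraart.
Inference and forecasting for continuous-time integer-valued trawl processes.
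arXiv:2107.03674.

\bibitem{BB} P.~J. Bickel and P. B\"uhlmann. Closure of linear processes.
\emph{J. Theoret. Probab.} 10 (1997), 445--479.

\bibitem{DGH} V. Dalla, L. Giraitis and J. Hidalgo. Consistent estimation of the
memory parameter for nonlinear time series. \emph{J. Time Ser. Anal.} 27 (2006),
211--251.

\bibitem{DR} R. Davis and S. Resnick. Limit theory for the sample covariance and
correlation functions of moving averages. \emph{Ann. Statist.} 14 (1986),
533--558.

\bibitem{DP} A. Dembo and Y. Peres. A topological criterion for hypothesis
testing. \emph{Ann. Statist.} 22 (1994), 106--117.

\bibitem{DJLS} P. Doukhan, A. Jakubowski, S.~R.~C. Lopes and D. Surgailis.
Discrete-time trawl processes. \emph{Stochastic Process. Appl.} 129 (2019),
1326--1348.

\bibitem{DRR} P. Doukhan, F. Roueff and J. Rynkiewicz. Spectral estimation for
non-linear long range dependent discrete time trawl processes. arXiv:2001.02579
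(2020). Statement numbers refer to this version.

\bibitem{FRS} G. Fa\"y, F. Roueff and P. Soulier. Estimation of the memory
parameter of the infinite-source Poisson process. \emph{Bernoulli} 13 (2007),
473--491.

\bibitem{Han} E.~J. Hannan. The asymptotic theory of linear time-series models.
\emph{J. Appl. Probab.} 10 (1973), 130--145.

\bibitem{LS} L. Le Cam and L. Schwartz. A necessary and sufficient condition for
the existence of consistent estimates. \emph{Ann. Math. Statist.} 31 (1960),
140--150.

\bibitem{Nob} A.~B. Nobel. Hypothesis testing for families of ergodic processes.
\emph{Bernoulli} 12 (2006), 251--269.

\bibitem{OW} D.~S. Ornstein and B. Weiss. How sampling reveals a process.
\emph{Ann. Probab.} 18 (1990), 905--930.

\bibitem{Par} K.~R. Parthasarathy. On the category of ergodic measures.
\emph{Illinois J. Math.} 5 (1961), 648--656.

\bibitem{Pot} B.~M. P\"otscher. Lower risk bounds and properties of confidence
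sets for ill-posed estimation problems with applications to spectral density and
persistence estimation, unit roots, and estimation of long memory parameters.
\emph{Econometrica} 70 (2002), 1035--1065.

\bibitem{Rud} W. Rudin. \emph{Real and Complex Analysis}, third edition.
McGraw-Hill, 1987.

\bibitem{Rya} D. Ryabko. Testing composite hypotheses about discrete ergodic
processes. \emph{TEST} 21 (2012), 317--329.

\bibitem{SV} O. Sauri and A.~E.~D. Veraart. Nonparametric estimation of trawl
processes: theory and applications. arXiv:2209.05894.

\end{thebibliography}

\end{document}
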